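\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Learning Rate Decay: the Chebyshev Rate on Even, Convex, Separable Subquadratic Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Kunin, Wu and Ying model a neural network loss near a minimum by a sum of even, convex, subquadratic functions of orthogonal coordinates. On this model, gradient descent (GD) with a large learning rate oscillates, and decaying the learning rate lowers the oscillation. In this work, we determine how fast a predetermined decay can make GD converge. Let $\kappa\geq2$ be the ratio of the upper and lower bounds on the secant curvature. We show that the Chebyshev step sizes, sorted in decreasing order, have \emph{exactly} the same worst-case final distance on the whole model as on quadratics, once the number of steps $N$ exceeds $(\frac12+o(1))\sqrt\kappa\ln\kappa$. No schedule does better, and the constant $\frac12$ is sharp for decaying schedules as $\kappa\to\infty$. With only an upper bound on the curvature, a decaying schedule attains the optimal order $N^{-2}$ for the loss and the gradient norm simultaneously. We then prove that the model cannot be enlarged by dropping one of its assumptions. Without evenness, convexity, subquadratic growth or orthogonality, every decaying schedule needs $\kappa^{1-o(1)}$ steps, already in dimension one or two. Nondecreasing schedules need as many on the model itself. The convergence guarantees concern the last iterate in exact arithmetic.
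\end{abstract}

\section{Introduction}
On a quadratic loss, the final iterate of gradient descent (GD) does not depend on the order of the learning rates. A quadratic approximation therefore cannot say why a deterministic optimizer should take its large steps first. Ma, Kunin, Wu and Ying~\cite{ma} found numerically that neural network losses flatten away from their minima, and proposed to replace the quadratic approximation by a \textbf{subquadratic} one,
\begin{equation}\label{eqn:model}
 f(\bx)=\varphi_1(\bp_1^T\bx)+\cdots+\varphi_n(\bp_n^T\bx).
\end{equation}
Here the $\bp_i$ are orthonormal, and each $\varphi_i$ is even and convex, with curvature that decreases away from the origin. Their Theorems 1 and 2 show that, for a constant learning rate and almost every initialization, each coordinate converges to $0$ or to a 2-periodic orbit. The orbit shrinks when the learning rate is reduced. With this picture, and with a second model made of valleys at separate scales, they argue that learning rate decay matters even without gradient noise.

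These results give no rate of convergence, and they leave open how much decay can gain. There is reason to expect little. On general smooth convex functions, no predetermined schedule matches momentum methods~\cite{machen,yeliu,jeong}, and the best schedules alternate between long and short steps~\cite{silver1,silver2}.

In this work, we show that on the model~\eqref{eqn:model} a plain decay performs as well as any schedule can perform on quadratics. We also show that this depends on every assumption of the model. Write $L$ and $\mu$ for upper and lower bounds on $\varphi_i'(x)/x$, and let $\kappa=L/\mu\geq2$. Let $M_N$ be the classical optimal contraction factor of $N$ steps of GD on quadratics. We prove the following.
\begin{enumerate}
\item If $N\geq40\sqrt\kappa$ and $N^2M_N\leq1/16$, the Chebyshev step sizes in decreasing order give $\|\bx_N\|\leq M_N\|\bx_0\|$ on the whole model (Theorem~\ref{thm:main}). If $\kappa\geq6$, $N\geq2$ and $N^2M_N>\pi^2/4$, no decaying schedule does so (Theorem~\ref{thm:short}). The transition is at $N=(\frac12+o(1))\sqrt\kappa\ln\kappa$.

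\item Without the lower bound $\mu$, a decaying schedule gives $f(\bx_N)=O(L\|\bx_0\|^2/N^2)$ and $\|\nabla f(\bx_N)\|=O(L\|\bx_0\|/N^2)$. Both orders are optimal (Theorem~\ref{thm:convex}).

\item On the model, decay reduces the distance by a factor $\eps\leq1/4$ in $O(\sqrt\kappa\ln(1/\eps))$ steps. For large $\kappa$, it needs $\Omega(\kappa\ln(1/\eps))$ steps if subquadratic growth is dropped, or if two directions meet at any fixed angle other than a right angle. In these cases it gains only a constant factor over a constant learning rate. It needs $\kappa^{1-o(1)}$ steps if evenness or convexity is dropped (Theorem~\ref{thm:lower}). Nondecreasing schedules need $\Omega(\kappa\ln(1/\eps)/\ln\kappa)$ steps on the model itself (Proposition~\ref{prop:warmup}).
\end{enumerate}

\paragraph{Related works.}
The Chebyshev step sizes and their optimality on quadratics go back to Young~\cite{young}. Their order has been studied mainly for numerical stability, which leads to fractal permutations~\cite{lebedev,agarwal}. Agarwal, Goel and Zhang~\cite{agarwal} also give negative results beyond quadratics. From the viewpoint of stability the decreasing order is a poor choice, and our results do not change that (Remark~\ref{rem:blowup}).

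For general smooth convex functions, the silver schedule of Altschuler and Parrilo~\cite{silver1,silver2} has rate about $N^{-1.27}$, and complexity about $\kappa^{0.79}\ln(1/\eps)$ under strong convexity. See also~\cite{grimmer}. Following a first lower bound in~\cite{machen}, these exponents were shown to be optimal for predetermined schedules~\cite{yeliu,liuye,jeong}.

The closest work is~\cite{arcsine}, where independent random step sizes are shown to attain the Chebyshev exponent, almost surely as $N\to\infty$, on all separable smooth strongly convex functions. The best deterministic guarantee listed there for separable functions is the silver rate. We assume more about the summands. In return, the schedule is deterministic and monotone, and the bound is the exact minimax value at a finite horizon. Our identity~\eqref{eqn:equalize} is a finite counterpart of the equalization property used in~\cite{arcsine}. In the lower bounds, we use quadratics to show that long steps are needed and piecewise quadratics to limit them. Tsai et al.~\cite{tsai} use this general strategy for anytime schedules.

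\paragraph{Organization of the paper.}
Section~\ref{sec:obs} fixes the setting and makes two observations on the order of learning rates. Section~\ref{sec:decay} analyzes the decreasing Chebyshev schedule. Section~\ref{sec:origin} removes the assumptions one at a time, and Section~\ref{sec:summary} concludes.

\section{Two observations on the order of learning rates}\label{sec:obs}
A \emph{schedule} is a sequence of positive numbers $\eta_0,\dots,\eta_{N-1}$, chosen before the objective is seen. It is \emph{decaying} if $\eta_0\geq\cdots\geq\eta_{N-1}$. The iteration is
\begin{equation*}
 \bx_{t+1}=\bx_t-\eta_t\nabla f(\bx_t).
\end{equation*}
All our objectives attain their minimum value $0$ at the origin. A schedule \emph{reaches accuracy $\eps$} on a class of functions if $\|\bx_N\|\leq\eps\|\bx_0\|$ for every $f$ in the class and every $\bx_0$.

\begin{definition}\label{def:class}
Let $\varphi:\RR\to\RR$ be differentiable with $\varphi(0)=\varphi'(0)=0$. Its \emph{secant curvature} at $x\neq0$ is $\varphi'(x)/x$. We call $\varphi$ an \emph{$L$-profile} if it is even and convex, and its secant curvature is at most $L$ and nonincreasing in $|x|$. The class $\cS_L$ consists of the functions~\eqref{eqn:model}, in any dimension $n$, where the $\varphi_i$ are $L$-profiles and the $\bp_i$ form an orthonormal basis. In the subclass $\cS_{\mu,L}$, all secant curvatures are also at least $\mu$.
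\end{definition}

If $\varphi''$ decreases in $|x|$, so does its average $\varphi'(x)/x$. Hence every function in Theorems 1 and 2 of~\cite{ma} belongs to $\cS_L$, with $L$ the sharpness at the minimum. Quadratics, the Huber loss and $\ln\cosh x$ are further examples of profiles.

\subsection{The order is irrelevant on quadratics}
On $f(x)=ax^2/2$ we have $x_N=P(a)x_0$, where $P(a)=\prod_t(1-\eta_ta)$. Chebyshev's theorem~\cite{rivlin,young} states that a real polynomial of degree at most $N$ with $P(0)=1$ satisfies
\begin{equation}\label{eqn:cheb}
 \max_{[\mu,L]}|P|\geq M_N(\kappa):=\frac{2\rho^N}{1+\rho^{2N}},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad \kappa=\frac L\mu.
\end{equation}
Equality holds only for $P(a)=M_N(\kappa)\,T_N\big(\frac{L+\mu-2a}{L-\mu}\big)$, where $T_N$ is the Chebyshev polynomial. So no schedule reaches an accuracy below $M_N(\kappa)$ on $\cS_{\mu,L}$.

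Quadratics also force the steps to have a large total length. To state this, define
\begin{equation*}
 S(h)=\sum_{t}\min\{\eta_t,h\}.
\end{equation*}
This function is piecewise linear, and $S'(h)=\#\{t:\eta_t>h\}$ except at finitely many points.

\begin{lemma}\label{lm:average}
For every $h>0$ there is $b\in[1/h,2/h]$ with $|P(b)|\geq\exp(-5S(h)/h)$. In particular, if $|P|\leq\eps$ on $[1/\kappa,2/\kappa]$, then
\begin{equation}\label{eqn:mass}
 S(\kappa)\geq\tfrac15\,\kappa\ln(1/\eps).
\end{equation}
\end{lemma}

\begin{proof}
Let $J(z)=\int_1^2\ln|1-zs|\,ds$. On $[0,\frac12]$ the function $J$ is concave, with $J(0)=0$ and $J(\frac12)=-1-\ln2$. Thus $J(z)\geq-5z$ there. For $z\geq\frac12$,
\begin{equation*}
 J(z)\geq\ln z+\int_{-1/2}^{1/2}\ln|s|\,ds\geq-1-2\ln2>-\tfrac52.
\end{equation*}
Hence $J(z)\geq-5\min\{z,1\}$ for all $z>0$. The average of $\ln|P|$ over $[1/h,2/h]$ equals $\sum_tJ(\eta_t/h)$, which is at least $-5S(h)/h$.
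\end{proof}

\subsection{The increasing order is slow on subquadratic functions}
The factor $M_N(\kappa)$ is attained on quadratics by an increasing schedule as well as by a decreasing one. On $\cS_{\mu,L}$, increasing schedules lose almost all of this acceleration.

\begin{proposition}\label{prop:warmup}
Let $\kappa\geq12$ and $\eps\in(0,1)$. A nondecreasing schedule that reaches accuracy $\eps$ on the one-dimensional functions in $\cS_{\mu,L}$ has $N\geq\kappa\ln(1/\eps)/(150\ln\kappa)$.
\end{proposition}

\begin{proof}
Rescale so that $L=1$. For $b\in[\mu,\frac14]$, take the profile with $\varphi'(x)=\max\{bx,\min\{x,1\}\}$ for $x\geq0$. Let $R_0=e^{4bN}/b$. Each GD step is odd and continuous, so the first $t$ steps map $[-R_0,R_0]$ onto an interval $[-R_t,R_t]$.

The steps with $\eta_t\leq2$ come first. Each multiplies the points $x\geq1/b$ by $1-\eta_tb\geq e^{-4b}$, so $R_t\geq1/b\geq1$ after these steps. A step with $\eta_t>2$ sends $1$ to $1-\eta_t$, so it preserves the inequality $R_t\geq1$.

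Suppose that $k\geq1$ steps have $\eta_t\geq3/b$. They are the last $k$ steps. The first of them sends $1$ to a point of modulus at least $2/b$, and each later one at least doubles that modulus. Therefore $2^k/b\leq R_N\leq R_0$, which gives $k\leq6bN$.

Taking $b=3/h$ shows that $S'(h)\leq18N/h$ for almost every $h\in[12,\kappa]$. Thus $S(\kappa)\leq12N+18N\ln\kappa\leq30N\ln\kappa$, and~\eqref{eqn:mass} completes the proof.
\end{proof}

\section{The subquadratic property and learning rate decay}\label{sec:decay}
Fix an interval $[\mu,\Lambda]$ and a horizon $N$, and define
\begin{equation*}
 \alpha(y)=\mu+(\Lambda-\mu)\sin^2\frac{\pi y}{2N}\quad(0\leq y\leq N),\qquad \lambda_t=\alpha(t+\tfrac12),\qquad \xi_t=\alpha(t).
\end{equation*}
Then $\mu=\xi_0<\lambda_0<\xi_1<\cdots<\lambda_{N-1}<\xi_N=\Lambda$. We call $\eta_t=1/\lambda_t$ the \textbf{Chebyshev decay} for $[\mu,\Lambda]$. With $M=M_N(\Lambda/\mu)$, its polynomial satisfies $P(\alpha(y))=M\cos\pi y$.

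\subsection{A one-dimensional analysis}\label{ssec:1d}
Throughout this subsection we assume
\begin{equation}\label{eqn:standing}
 \Lambda\geq2\mu,\qquad N\geq40\sqrt{\Lambda/\mu}.
\end{equation}
On a profile, step $t$ multiplies $|x_t|$ by $|1-a_t/\lambda_t|$, where $a_t$ is the secant curvature at $x_t$. For an arbitrary sequence $a_t$, the product of these factors can be exponentially large. But a profile offers a lower curvature only at a greater distance from the minimum. We will show that when the iterate moves away from the minimum, the curvatures that it meets before it returns can be replaced by the curvature at which it left.

Such a comparison cannot hold for the factors $|1-a/\lambda_t|$ themselves, because they have zeros. We therefore fill in each zero. For $a\in[\mu,\Lambda]$, let
\begin{equation*}
 q_t(a)=\begin{cases}
 M\big/\prod_{v\neq t}|1-a/\lambda_v| & \text{if } a\in[\xi_t,\xi_{t+1}],\\
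 |1-a/\lambda_t| & \text{otherwise.}
 \end{cases}
\end{equation*}
Since $|P|\leq M$, with equality at every $\xi_t$, the function $q_t$ is continuous and positive, and
\begin{equation}\label{eqn:equalize}
 q_t(a)\geq|1-a/\lambda_t|,\qquad \prod_{t=0}^{N-1}q_t(a)=M\qquad\text{for all }a\in[\mu,\Lambda].
\end{equation}
Write $E_{s,t}=\prod_{s\leq v<t}q_v$, with $E_{s,s}=1$. For $s<t$ and $a\in[\xi_s,\xi_t]$, we have $E_{s,t}(a)=M/\prod_{v\notin[s,t)}|1-a/\lambda_v|$. On this interval, therefore,
\begin{equation}\label{eqn:logder}
 (\ln E_{s,t})'(a)=\sum_{v\geq t}\frac1{\lambda_v-a}-\sum_{v<s}\frac1{a-\lambda_v},
\end{equation}
and the right hand side is nondecreasing in $a$. On $[\xi_t,\Lambda]$, the function $E_{s,t}(a)=\prod_{s\leq v<t}(a/\lambda_v-1)$ is increasing. In particular,
\begin{equation}\label{eqn:prefix}
 E_{0,t}\text{ is nondecreasing on }[\mu,\Lambda]\text{ for every }t.
\end{equation}

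The first lemma collects estimates on the spacing of the nodes.

\begin{lemma}\label{lm:nodes}
Let $\omega=\pi\sqrt\Lambda/(2N)$ and $m_s=\sqrt{\lambda_s}/\omega$.
\begin{enumerate}
\item[(a)] The function $\sqrt\alpha$ is $\omega$-Lipschitz. Moreover $m_s\geq25$ and $s+1\leq2m_s$, and $\lambda_{s+1}\leq1.1\lambda_s$ for $s\leq N-2$.
\item[(b)] For all $a\in[\mu,\Lambda]$, we have $q_t(a)\geq\frac1{14}(1-a/\lambda_{t+1})$ if $t\leq N-2$, and $q_{N-1}(a)\geq1/(8N^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\psi=\pi y/(2N)$, we have $\alpha'=(\Lambda-\mu)\frac\pi N\sin\psi\cos\psi$ and $\sqrt\alpha\geq\sqrt{\Lambda-\mu}\,\sin\psi$. Hence $0\leq(\sqrt\alpha)'\leq\omega$. By~\eqref{eqn:standing}, $m_s\geq80/\pi>25$, so $\lambda_{s+1}/\lambda_s\leq(1+1/m_s)^2\leq1.1$. Also $\sqrt{\alpha(y)}\geq\sqrt\Lambda\sin\psi\geq\sqrt\Lambda\,y/N$. This gives $s+\frac12\leq\pi m_s/2$, and thus $s+1\leq2m_s$.

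(b) Let $\sigma=\alpha'(t+\frac12)$. The function $\alpha'(y)=(\Lambda-\mu)\frac{\pi}{2N}\sin\frac{\pi y}N$ is concave and nonnegative on $[0,N]$. For $y\in[t,t+1]$ we therefore have
\begin{equation*}
 |\alpha(y)-\lambda_t|\geq\tfrac\sigma2\,|y-t-\tfrac12|,\qquad\text{while}\qquad|\cos\pi y|\leq\pi\,|y-t-\tfrac12|.
\end{equation*}
For such $y\neq t+\frac12$, we have $\lambda_tq_t(\alpha(y))=|\alpha(y)-\lambda_t|/|\cos\pi y|$. So $\lambda_tq_t\geq\sigma/(2\pi)$ on $[\xi_t,\xi_{t+1}]$. The bound extends to $[\mu,\Lambda]$, because $q_t$ grows away from this interval.

Concavity and $\alpha'(0)=0$ give $\alpha'(y)\leq\sigma y/(t+\frac12)$ for $y\geq t+\frac12$. Hence $\lambda_{t+1}-\lambda_t\leq2\sigma$, and
\begin{equation*}
 \lambda_{t+1}-a\leq2\sigma+|\lambda_t-a|\leq(4\pi+1)\lambda_tq_t(a)\leq14\lambda_{t+1}q_t(a).
\end{equation*}
For $t=N-1$ we have $\sigma=(\Lambda-\mu)\frac\pi{2N}\sin\frac\pi{2N}\geq\pi\Lambda/(4N^2)$, so $q_{N-1}\geq\sigma/(2\pi\Lambda)\geq1/(8N^2)$.
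\end{proof}

Property~\eqref{eqn:prefix} fails for a window of steps that does not start at time $0$. The next lemma shows that, for curvatures well above the start of the window, it can fail only after the window has produced a strong contraction.

\begin{lemma}\label{lm:window}
Let $s\geq0$, $s+2\leq t\leq N$ and $c\in[\frac32\lambda_s,\Lambda]$. Assume that $c\leq\frac34\Lambda$ or $N^2M\leq\frac1{16}$. If
\begin{equation}\label{eqn:alive}
 c\,E_{s+1,t-1}(c)>\lambda_s,
\end{equation}
then $t<N$, and $E_{s+1,t}$ is nondecreasing on $[c,\Lambda]$.
\end{lemma}

\begin{proof}
Write $E=E_{s+1,t}$ and $m=m_s$. By Lemma~\ref{lm:nodes}(a), $c>\xi_{s+1}$. On $[\xi_{s+1},\xi_t]$, equation~\eqref{eqn:logder} reads $(\ln E)'=B-A$, where
\begin{equation*}
 A(a)=\sum_{v\leq s}\frac1{a-\lambda_v},\qquad B(a)=\sum_{v\geq t}\frac1{\lambda_v-a}.
\end{equation*}
If $c>\xi_t$, or if $c\leq\xi_t$ and $B(c)\geq A(c)$, then $E$ is nondecreasing on $[c,\Lambda]$. Neither case can occur for $t=N$, since then $\xi_t=\Lambda$ and $B=0$. So it suffices to assume
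\begin{equation*}
 c\leq\xi_t\qquad\text{and}\qquad B(c)<A(c),
\end{equation*}
and to contradict~\eqref{eqn:alive}.

We first show that $E(c)$ is small. Since $\sqrt\alpha$ is $\omega$-Lipschitz,
\begin{equation*}
 t-s-\tfrac12\geq\frac{\sqrt{\xi_t}-\sqrt{\lambda_s}}{\omega}\geq\big(\sqrt{3/2}-1\big)m>5.6.
\end{equation*}
Thus $t-s\geq7$, and $E$ has at least six factors. At $\xi_{s+1}$ each factor is at most $1$, and the $j$-th satisfies
\begin{equation*}
 q_{s+j}(\xi_{s+1})=1-\frac{\xi_{s+1}}{\lambda_{s+j}}\leq\frac{2\big(\sqrt{\lambda_{s+j}}-\sqrt{\xi_{s+1}}\big)}{\sqrt{\lambda_{s+j}}}\leq\frac{2j-1}m.
\end{equation*}
Hence $E(\xi_{s+1})\leq1\cdot3\cdots11/m^6=10395/m^6$. For $a\in[\xi_{s+1},c]$ we have $B(a)\leq B(c)<A(c)$, so
\begin{equation*}
 (\ln E)'(a)\leq A(c)-A(a)\leq\frac1{c-\lambda_s}-\frac1{a-\lambda_s}.
\end{equation*}
Integration gives $(c-\lambda_s)E(c)\leq e\,(\xi_{s+1}-\lambda_s)E(\xi_{s+1})$. We also have $c\leq3(c-\lambda_s)$ and $\xi_{s+1}-\lambda_s\leq\big((1+\frac1{2m})^2-1\big)\lambda_s\leq1.01\lambda_s/m$. Using $m\geq25$, we obtain
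\begin{equation}\label{eqn:small}
 \frac{c\,E(c)}{\lambda_s}\leq\frac{86000}{m^7}\leq\frac1{100m^2}.
\end{equation}
Since $E=E_{s+1,t-1}\,q_{t-1}$, this contradicts~\eqref{eqn:alive} whenever $q_{t-1}(c)\geq1/(100m^2)$. That inequality holds in the first three of the following four cases.

\medskip
\noindent\textbf{Case 1: $t<N$.}
We have
\begin{equation*}
 \frac1{\lambda_t-c}\leq B(c)<A(c)\leq\frac{s+1}{c-\lambda_s}\leq\frac{6m}c.
\end{equation*}
Hence $1-c/\lambda_t\geq1/(6m+1)$, and Lemma~\ref{lm:nodes}(b) gives $q_{t-1}(c)\geq1/(14(6m+1))$.

\medskip
\noindent\textbf{Case 2: $t=N$ and $c\leq\frac34\Lambda$.}
Since $\lambda_{N-1}\geq\Lambda\cos^2\frac\pi{4N}\geq0.9\Lambda$, we have $q_{N-1}(c)\geq1/6$.

\medskip
\noindent\textbf{Case 3: $t=N$ and $\lambda_s\geq\Lambda/3$.}
Here $N^2\leq3\pi^2m^2/4$, so $q_{N-1}(c)\geq1/(8N^2)\geq1/(60m^2)$.

\medskip
\noindent\textbf{Case 4: $t=N$, $c>\frac34\Lambda$ and $\lambda_s<\Lambda/3$.}
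By assumption $N^2M\leq1/16$. For $v\leq s$ we have $q_v(c)=c/\lambda_v-1\geq c/(2\lambda_v)\geq1$. Thus~\eqref{eqn:equalize} and Lemma~\ref{lm:nodes}(b) give
\begin{equation*}
 E_{s+1,N-1}(c)\leq\frac M{q_s(c)\,q_{N-1}(c)}\leq16N^2M\,\frac{\lambda_s}c\leq\frac{\lambda_s}c,
\end{equation*}
which contradicts~\eqref{eqn:alive} directly.
\end{proof}

We now turn to the dynamics. Let $\varphi$ be an $L$-profile, and assume
\begin{equation}\label{eqn:regime}
 L\leq\tfrac34\Lambda,\qquad\text{or}\qquad L\leq\Lambda\ \text{ and }\ N^2M\leq\tfrac1{16}.
\end{equation}
Let $y_{t+1}=y_t-\varphi'(y_t)/\lambda_t$ for $t_0\leq t<N$, where $t_0\in\{0,1\}$. The choice $t_0=1$ is needed only in Section~\ref{ssec:general}. Suppose that no iterate is $0$, and put
\begin{equation*}
 r_t=|y_t|,\qquad g_t=|\varphi'(y_t)|,\qquad a_t=g_t/r_t\in[0,L].
\end{equation*}
Then $r_{t+1}=|1-a_t/\lambda_t|\,r_t$. Evenness, subquadratic growth and convexity enter through the implication
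\begin{equation}\label{eqn:order}
 r_u\geq r_s\quad\Longrightarrow\quad a_u\leq a_s\ \text{ and }\ g_u\geq g_s.
\end{equation}

\begin{lemma}\label{lm:excursion}
Assume~\eqref{eqn:standing} and~\eqref{eqn:regime}, and let $0\leq s<t\leq N$.
\begin{enumerate}
\item[(a)] Suppose that $g_u>\lambda_sr_{s+1}$ for all $s<u<t$. Let $b\in[\frac32\lambda_s,\Lambda]$ satisfy $b\geq a_u$ for all $s<u<t$. Then $r_t\leq r_{s+1}E_{s+1,t}(b)$.
\item[(b)] If $g_u>\lambda_sr_{s+1}$ for all $s<u<t$, and $t\geq s+3$, then $t<N$.
\item[(c)] If $s\geq t_0$, $a_s\geq\mu$, and $r_u\geq r_s$ for all $s<u<t$, then $r_t\leq r_sE_{s,t}(a_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t-s$. At each length we prove (a) and (b) first, and then (c). For $t=s+1$, part (a) is an identity and part (c) follows from~\eqref{eqn:equalize}.

Consider (a) with $t=s+2$. The hypotheses say that $\lambda_s<a_{s+1}\leq b$. If $a_{s+1}\geq\lambda_{s+1}$, then $r_{s+2}/r_{s+1}\leq b/\lambda_{s+1}-1$. Otherwise Lemma~\ref{lm:nodes}(a) gives
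\begin{equation*}
 \frac{r_{s+2}}{r_{s+1}}\leq1-\frac1{1.1}<\frac{1.5}{1.1}-1\leq\frac b{\lambda_{s+1}}-1.
\end{equation*}
In both cases the ratio is at most $q_{s+1}(b)$.

Next consider (a) and (b) with $t\geq s+3$. Let $w$ minimize $r_u$ over $s<u<t$, and put $c=a_w$. By~\eqref{eqn:order}, $c=\max_{s<u<t}a_u$. We claim that $c\geq\frac32\lambda_s$. Otherwise $\lambda_s<a_{s+1}<\frac32\lambda_s$, so $r_{s+2}\leq r_{s+1}/2$. Then $g_{s+2}\leq c\,r_{s+2}<\lambda_sr_{s+1}$, contrary to the hypothesis.

We may therefore apply (a) to the pair $(s,w)$ with $b=c$, and (c) to the pair $(w,t)$. Both pairs are shorter than $(s,t)$. This gives
\begin{equation}\label{eqn:merge}
 r_t\leq r_wE_{w,t}(c)\leq r_{s+1}E_{s+1,t}(c).
\end{equation}
Applying (a) to the pair $(s,t-1)$ with $b=c$ gives
\begin{equation*}
 \lambda_sr_{s+1}<g_{t-1}\leq c\,r_{t-1}\leq c\,r_{s+1}E_{s+1,t-1}(c).
\end{equation*}
This is~\eqref{eqn:alive}. Since $c\leq L$, Lemma~\ref{lm:window} applies by~\eqref{eqn:regime}. It shows that $t<N$, which is (b). It also allows us to replace $c$ by any $b\in[c,\Lambda]$ in the last term of~\eqref{eqn:merge}, which proves (a).

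Finally consider (c) with $t\geq s+2$. Since $a_s>0$ and $r_{s+1}\geq r_s$, we have $a_s\geq2\lambda_s$ and $r_{s+1}=g_s/\lambda_s-r_s$. For $s<u<t$, the implication~\eqref{eqn:order} then gives
\begin{equation}\label{eqn:kick}
 g_u\geq g_s>\lambda_sr_{s+1}\qquad\text{and}\qquad a_u\leq a_s.
\end{equation}
So (a) applies with $b=a_s$. Together with $r_{s+1}\leq r_sq_s(a_s)$, it proves (c).
\end{proof}

\begin{theorem}\label{thm:1d}
Assume~\eqref{eqn:standing} and~\eqref{eqn:regime}. Let $\varphi$ be an $L$-profile, and let $x_0\neq0$ satisfy $\varphi'(x_0)/x_0\geq\mu$. Then GD with the Chebyshev decay for $[\mu,\Lambda]$ satisfies $|x_N|\leq M|x_0|$.
\end{theorem}

\begin{proof}
If some iterate is $0$, then $x_N=0$. Otherwise take $t_0=0$ and $y_t=x_t$. We show by induction on $t$ that
\begin{equation*}
 r_t\leq r_0E_{0,t}(b)\qquad\text{for every }b\in[\mu,\Lambda]\text{ with }b\geq a_u\text{ for all }u<t.
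\end{equation*}
This is trivial for $t=0$. For $t\geq1$, let $w$ minimize $r_u$ over $0\leq u<t$. Then $c=a_w=\max_{u<t}a_u\geq a_0\geq\mu$. Lemma~\ref{lm:excursion}(c), the induction hypothesis at $w$, and~\eqref{eqn:prefix} give in turn
\begin{equation*}
 r_t\leq r_wE_{w,t}(c)\leq r_0E_{0,t}(c)\leq r_0E_{0,t}(b).
\end{equation*}
For $t=N$, the last expression equals $Mr_0$ by~\eqref{eqn:equalize}.
\end{proof}

Theorem~\ref{thm:1d} needs the lower bound $\mu$ only at the initial point. It thus covers the profiles of~\cite{ma}, whose curvature tends to zero at infinity. The bound is the same whether the profile has one scale, several separate scales, or a continuum of scales.

\subsection{A multi-dimensional analysis}
Because the $\bp_i$ are orthonormal, each coordinate $\bp_i^T\bx_t$ follows GD on $\varphi_i$. The schedule does not depend on the profile, so it serves all coordinates at once.

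\begin{theorem}\label{thm:main}
Let $\kappa=L/\mu\geq2$. Let $f\in\cS_L$, and suppose that $\varphi_i$ has secant curvature at least $\mu$ at $\bp_i^T\bx_0$ whenever $\bp_i^T\bx_0\neq0$. (For $f\in\cS_{\mu,L}$, this holds at every $\bx_0$.)
\begin{enumerate}
\item[(a)] If $N\geq40\sqrt\kappa$ and $N^2M_N(\kappa)\leq1/16$, the Chebyshev decay for $[\mu,L]$ satisfies
\begin{equation*}
 \|\bx_N\|\leq M_N(\kappa)\,\|\bx_0\|.
\end{equation*}
Consequently, for such $N$, the best accuracy that any schedule reaches on $\cS_{\mu,L}$ is exactly $M_N(\kappa)$, and a decaying schedule reaches it.
\item[(b)] If $N\geq47\sqrt\kappa$, the Chebyshev decay for $[\mu,\frac43L]$ satisfies $\|\bx_N\|\leq2e^{-\sqrt3N/\sqrt\kappa}\|\bx_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:1d} to each nonzero coordinate, with $\Lambda=L$ in (a) and $\Lambda=\frac43L$ in (b), and sum the squares. The optimality in (a) follows from~\eqref{eqn:cheb}. For (b), use $M_N(\kappa')\leq2e^{-2N/\sqrt{\kappa'}}$ with $\kappa'=\frac43\kappa$.
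\end{proof}

By part (b), a decaying schedule reaches any accuracy $\eps\leq1/4$ on $\cS_{\mu,L}$ in $O(\sqrt\kappa\ln(1/\eps))$ steps, with no extra logarithm of $\kappa$.

\begin{remark}\label{rem:blowup}
For large $\kappa$, about half of the steps in (a) exceed the stability threshold $2/L$, and they are taken consecutively. On a quadratic, the intermediate iterates can be exponentially large in $N$. We make no claim of robustness to rounding errors or noise. For a profile with $|\varphi'|\leq G$ the transient is bounded, since $|x_{t+1}|\leq\max\{|x_t|,\eta_tG\}$.
\end{remark}

\subsection{A setting without a lower bound on the curvature}\label{ssec:general}
We now treat the full class $\cS_L$ from an arbitrary initial point. The schedule is a Chebyshev decay with its first step removed.

\begin{theorem}\label{thm:convex}
For every $L>0$ and $N\geq56$, there is a decaying schedule of length $N$ such that, for all $f\in\cS_L$ and all $\bx_0$,
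\begin{equation*}
 \|\nabla f(\bx_N)\|\leq\frac{2200\,L\|\bx_0\|}{N^2},\qquad f(\bx_N)\leq\frac{2200\,L\|\bx_0\|^2}{N^2}.
\end{equation*}
No schedule improves either bound by more than a constant factor.
\end{theorem}

\begin{proof}
Let $K=N+1$, $\Lambda=\frac43L$ and $\mu=1600\Lambda/K^2$. Conditions~\eqref{eqn:standing} and~\eqref{eqn:regime} hold with horizon $K$. Let $\lambda_0,\dots,\lambda_{K-1}$ be the corresponding nodes, and use the schedule $1/\lambda_1,\dots,1/\lambda_{K-1}$. Fix a coordinate $i$, and write $y_t=\bp_i^T\bx_{t-1}$ for $1\leq t\leq K$. This is the setting of Lemma~\ref{lm:excursion} with $t_0=1$. We claim that
\begin{equation}\label{eqn:last}
 r_K\leq r_1\qquad\text{and}\qquad g_K\leq\lambda_0r_1.
\end{equation}
If some iterate is $0$, this is trivial, so assume that none is.

Let $w$ be the last index in $\{1,\dots,K\}$ at which $r$ is minimal, and suppose that $w<K$. Then $r_{w+1}>r_w$, so $2\lambda_w<a_w\leq L$. Since $\lambda_{K-2}\geq\Lambda/2$, this forces $w\leq K-3$. As in~\eqref{eqn:kick}, we have $g_u>\lambda_wr_{w+1}$ for all $w<u<K$. This contradicts Lemma~\ref{lm:excursion}(b) for the pair $(w,K)$. Hence $r_K$ is the smallest of the $r_u$, and by~\eqref{eqn:order}, $g_K$ is the smallest of the $g_u$. Lemma~\ref{lm:excursion}(b) for the pair $(0,K)$ shows that $g_u\leq\lambda_0r_1$ for some $u$. This proves~\eqref{eqn:last}.

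By convexity, $\varphi_i(y_K)\leq g_Kr_K\leq\lambda_0r_1^2$. Also $\lambda_0\leq\mu+\Lambda\pi^2/(16K^2)\leq2200L/N^2$. Summing over the coordinates gives both bounds.

For optimality, take $f(x)=ax^2/2$ and $x_0=1$, so that $f'(x_N)=aP(a)$ and $2f(x_N)=aP(a)^2$. As polynomials in $a$, both have derivative $1$ at $0$ and degree at most $2N+1$. Markov's inequality~\cite{rivlin} states that $|Q'(0)|\leq(2d^2/L)\max_{[0,L]}|Q|$ for a polynomial $Q$ of degree at most $d$. Hence each has modulus at least $L/(2(2N+1)^2)$ somewhere in $[0,L]$.
\end{proof}

\subsection{What happens at short horizons}
Theorem~\ref{thm:main}(a) asks that $N^2M_N$ be small. This condition is necessary up to the value of the constant.

\begin{theorem}\label{thm:short}
Let $\kappa\geq6$, $N\geq2$ and $N^2M_N(\kappa)>\pi^2/4$. Then no decaying schedule of length $N$ reaches accuracy $M_N(\kappa)$ on $\cS_{\mu,L}$.
\end{theorem}

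\begin{proof}
By the equality case of~\eqref{eqn:cheb}, the only candidate is the Chebyshev decay for $[\mu,L]$. Let $c=\xi_{N-1}$, and let $r_t=|x_t|$ be the distances along its trajectory on $cx^2/2$ from $x_0=1$. Then $r_N=M_N(\kappa)$. Since $N\geq2$ and $\kappa\geq6$,
\begin{equation*}
 c\geq\frac{L+\mu}2>2\Big(\mu+(L-\mu)\sin^2\frac\pi8\Big)\geq2\lambda_0,
\end{equation*}
so $r_1>1$. The last factor satisfies $0<1-c/\lambda_{N-1}\leq1-c/L\leq\pi^2/(4N^2)$, so $r_{N-1}>1$. The factors $|1-c/\lambda_t|$ exceed $1$ on an initial segment of times and are at most $1$ afterwards. It follows that $\delta=\min\{r_1,\dots,r_{N-1},L/c\}>1$.

Now take the profile with $\varphi'(x)=\max\{cx,\delta c\min\{x,1\}\}$ for $x\geq0$. It lies in $\cS_{\mu,L}$. Its secant curvature is $\delta c$ at $1$, and it is $c$ for $|x|\geq\delta$. From $x_0=1$, the first step reaches distance $\gamma r_1$ for some $\gamma>1$. By induction, the distance at every time $t\geq1$ is $\gamma r_t$. Hence $|x_N|=\gamma M_N(\kappa)>M_N(\kappa)$.
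\end{proof}

Let $N_*(\kappa)$ be the least integer such that, for every $N\geq N_*(\kappa)$, some decaying schedule reaches accuracy $M_N(\kappa)$ on $\cS_{\mu,L}$. We have $\rho^N\leq M_N\leq2\rho^N$ and $\ln\rho=-(2+o(1))/\sqrt\kappa$. For fixed $\beta>0$ and $N\sim\beta\sqrt\kappa\ln\kappa$, this gives $N^2M_N=\kappa^{1-2\beta+o(1)}$. Moreover, $N^2\rho^N$ is decreasing for $N\geq\sqrt\kappa$. Theorems~\ref{thm:main} and~\ref{thm:short} therefore show that
\begin{equation*}
 N_*(\kappa)=\big(\tfrac12+o(1)\big)\sqrt\kappa\,\ln\kappa\qquad\text{as }\kappa\to\infty.
\end{equation*}

\section{The origin of the acceleration}\label{sec:origin}
The model~\eqref{eqn:model} combines four assumptions: subquadratic growth, convexity, evenness and orthogonality. In~\cite{ma}, evenness is adopted to simplify the analysis, and orthogonality by analogy with quadratics. We now show that learning rate decay needs all four in order to accelerate GD by a power of $\kappa$. For comparison, the constant learning rate $1/L$ reaches accuracy $\eps$ in $\lceil\kappa\ln(1/\eps)\rceil$ steps on each of the classes below.

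\begin{theorem}\label{thm:lower}
Let $\kappa\geq16$ and $0<\eps\leq1/4$. Suppose that a decaying schedule of length $N$ reaches accuracy $\eps$ on one of the following classes of functions with $L$-Lipschitz gradient.
\begin{enumerate}
\item[(a)] \emph{Without subquadratic growth:} the even, $\mu$-strongly convex functions on $\RR$. Then $N\geq\kappa\ln(1/\eps)/16$.
\item[(b)] \emph{Without convexity:} the even functions on $\RR$ whose secant curvature lies in $[\mu,L]$ and is nonincreasing in $|x|$. Then $N\geq\kappa/12$.
\item[(c)] \emph{Without evenness:} the $\mu$-strongly convex functions on $\RR$ whose secant curvature is nonincreasing in $|x|$ on each side of $0$. Then $N\geq\kappa\ln(1/\eps)/(30(\ln\kappa)^{10})$.
\item[(d)] \emph{Without orthogonality:} the $\mu$-strongly convex functions $\varphi_1(\bp_1^T\bx)+\varphi_2(\bp_2^T\bx)$ on $\RR^2$, where $\varphi_1,\varphi_2$ are $L$-profiles and $\bp_1,\bp_2$ are fixed unit vectors with $|\bp_1^T\bp_2|=\theta\in(0,1)$. Then $N\geq c_\theta\,\kappa\ln(1/\eps)$ whenever $\kappa\geq\kappa_\theta$, where $c_\theta>0$ and $\kappa_\theta$ depend only on $\theta$.
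\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $L=1$ and $\mu=1/\kappa$.

\medskip
\noindent\textbf{Part (a).}
Take the even function with $f'(x)=\mu x+(1-\mu)\max\{x-1,0\}$ for $x\geq0$. A step with $\eta_t\geq4$ sends $2$ to $2-\eta_t(1+\mu)\leq-2$, so the image of $[-2,2]$ contains $[-2,2]$. These steps come first. Hence some $x_0\in[-2,2]$ is at $1$ when they are over. Every remaining step multiplies the iterate by $1-\eta_t\mu\geq e^{-8/\kappa}$. Thus $2\eps\geq e^{-8N/\kappa}$, and the claim follows from $\ln(1/(2\eps))\geq\frac12\ln(1/\eps)$.

\medskip
\noindent\textbf{Part (b).}
Suppose that $N<\kappa/12$. If no step exceeds $4$, then $P(\mu)\geq1-4N/\kappa>\eps$, a contradiction. So let $k\geq1$ be the number of steps that exceed $4$. Take the even function with $f'(x)=\max\{\mu x,\min\{x,2-x\}\}$ for $x\geq0$. Its secant curvature is $1$ on $(0,1]$ and $\mu$ on $[2,\infty)$.

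Start from $x_0=\prod_{t<k-1}(\eta_t-1)^{-1}\leq1$. Then $|x_{k-1}|=1$ and $|x_k|=\eta_{k-1}-1>3$. The later steps are at most $4$, so by induction $|x_t|\geq3(1-4(t-k)/\kappa)\geq2$ for $k\leq t\leq N$. Hence $|x_N|>|x_0|$, again a contradiction.

\medskip
\noindent\textbf{Part (c).}
Let $h\in[6,\kappa]$, and choose $b\in[1/h,2/h]$ as in Lemma~\ref{lm:average}. In particular, $\eta_tb\neq1$ for all $t$. Let $f(x)=x^2/2$ for $x\geq0$ and $f(x)=bx^2/2$ for $x\leq0$. Put $k=\#\{t:\eta_tb>1\}$, and note that $k\geq\#\{t:\eta_t>h\}$.

Each of the first $k$ steps changes the sign of the iterate. Choose $x_0=\pm1$ so that $x_k<0$. All later iterates are then negative. At least $k/2$ steps start on the positive side, and each of them multiplies the modulus by $\eta_t-1\geq(\eta_tb-1)/b$. Therefore
\begin{equation*}
 1\geq|x_N|\geq b^{-k/2}|P(b)|\geq(h/2)^{k/2}\exp(-5S(h)/h).
\end{equation*}
This gives $S'(h)/S(h)\leq10/(h\ln(h/2))$ for almost every $h\in[6,\kappa]$. Integrating and using $S(6)\leq6N$, we obtain $S(\kappa)\leq6N(\ln\kappa)^{10}$. The claim follows from~\eqref{eqn:mass}.

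\medskip
\noindent\textbf{Part (d).}
The long steps produce a large oscillation in the sharp direction. We will transfer a fraction of it to the flat direction, where the remaining short steps cannot remove it. Below, $C_\theta$ denotes constants that depend only on $\theta$, and $\kappa$ is large in terms of $\theta$.

\emph{Quadratics in the class.} Let $a\in[\frac12,1]$ and let $b>0$ be small in terms of $\theta$. The equation $X^2-(a+b)X+ab/(1-\theta^2)=0$ has roots $0<\beta_1<\beta_2$. By its trace and determinant, the matrix $H=\beta_1\bp_1\bp_1^T+\beta_2\bp_2\bp_2^T$ has eigenvalues $a$ and $b$. Let $\bv$ and $\bw$ be corresponding unit eigenvectors. Testing $H$ on $\bp_2$ and on a unit vector orthogonal to $\bp_2$ gives $\beta_2\leq a$ and $\beta_1\geq b$. As $b\to0$, we have $H-a\bp_2\bp_2^T\to0$ uniformly in $a$. Hence there are $b_\theta,\gamma>0$, depending only on $\theta$, such that
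\begin{equation*}
 |\bp_1^T\bv|\geq\gamma\quad\text{and}\quad|\bp_1^T\bw|\geq\gamma\qquad\text{whenever }b\leq b_\theta.
\end{equation*}
The function $\bx^TH\bx/2$ belongs to the class if $b\geq\mu$. So $|P|\leq\eps$ on $[\mu,b_\theta]$, and~\eqref{eqn:mass} holds.

\emph{The size of the oscillation.} Take $b=2\mu$. Choose $a\in[\frac12,1]$ with $|a-2/\eta_t|\geq1/(8N)$ for all $t$, which excludes a set of measure at most $\frac14$. Let $k=\#\{t:\eta_ta>2\}$. On the quadratic, GD from $\bx_0=\bv$ gives $\bx_t=\pm R_t\bv$, where $R_t=\prod_{u<t}|1-\eta_ua|$ is largest at $t=k$. We claim that
\begin{equation}\label{eqn:peak}
 R_k\leq36\gamma^{-2}\kappa N^2e^{16N/\kappa}.
\end{equation}
This is clear if $k=0$. If $k=N$ or $\eta_k\leq1/(2N)$, then $R_k\leq2R_N\leq2$, and it is clear again. In the remaining case, the choice of $a$ gives
\begin{equation*}
 \eta_{k-1}a\geq2+\frac1{8N},\qquad\frac1{4N}\leq\eta_ka\leq2-\frac1{8N}.
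\end{equation*}
Hence $R_t\leq(1-\frac1{9N})R_k$ for all $t\neq k$. Put $z=|\bp_1^T\bx_k|\geq\gamma R_k$ and $\Delta=z/(18N)$, so that $|\bp_1^T\bx_t|\leq z-2\Delta$ for $t\neq k$. Keep $\varphi_2(y)=\beta_2y^2/2$, and replace $\beta_1y^2/2$ by the profile with
\begin{equation*}
 \varphi_1'(y)=\beta_1y-\mu\max\{y-z+\Delta,\,0\}\qquad(y\geq0).
\end{equation*}
The new function has Hessian $H$ or $H-\mu\bp_1\bp_1^T$ almost everywhere, so it belongs to the class.

Its trajectory from $\bv$ agrees with the old one up to time $k$. At time $k+1$, the two differ by $\pm\eta_k\mu\Delta\,\bp_1$. Since $\eta_k\leq4$, this vector has norm at most $\Delta$. For $t>k$ we have $\|I-\eta_tH\|\leq1$. By induction, the new trajectory stays in the region $|\bp_1^T\bx|\leq z-\Delta$, where the two gradients agree, and the difference is multiplied by $I-\eta_tH$ at each step. Along $\bw$, each such step multiplies it by $1-2\mu\eta_t\geq e^{-16/\kappa}$. The old trajectory has no component along $\bw$. So the new final iterate $\tilde\bx_N$ satisfies
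\begin{equation*}
 1\geq|\bw^T\tilde\bx_N|\geq\eta_k\mu\Delta\,\gamma\,e^{-16N/\kappa}\geq\frac{\gamma^2R_k}{36\kappa N^2}\,e^{-16N/\kappa}.
\end{equation*}
This proves~\eqref{eqn:peak}.

\emph{Counting the long steps.} All factors of $R_k$ exceed $1$, and a step with $\eta_t\geq16$ contributes a factor $\eta_ta-1\geq\sqrt{\eta_t}$. Since $\ln N\leq\ln\kappa+N/\kappa$, the bound~\eqref{eqn:peak} implies
\begin{equation}\label{eqn:budget}
 \sum_{t:\,\eta_t\geq16}\ln\eta_t\leq C_\theta\Big(\ln\kappa+\frac N\kappa\Big).
\end{equation}
For $\eta\geq16$ we have $\min\{\eta,\kappa\}\leq\kappa\ln\eta/\ln\kappa$. Hence $S(\kappa)\leq C_\theta(N+\kappa)$, and~\eqref{eqn:mass} gives $\kappa\ln(1/\eps)\leq C_\theta(N+\kappa)$.

It remains to show that $\kappa\leq C_\theta N$, and for this we may assume $N\leq\kappa$. By~\eqref{eqn:budget}, at most $d$ steps exceed $\sqrt\kappa$, where the integer $d$ depends only on $\theta$. The other steps have sum $\Sigma\leq16N+C_\theta\sqrt\kappa\ln\kappa$. Choose $D>1$, depending only on $d$, with $M_d(D)>\frac12$. For large $\kappa$ we have $D\mu\leq b_\theta$.

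By~\eqref{eqn:cheb}, there is a point of $[\mu,D\mu]$ at which the factors of $P$ with $\eta_t>\sqrt\kappa$ have a product of modulus greater than $\frac12$. If $\Sigma\leq\kappa/(2D)$, the product of the other factors is at least $1-D\mu\Sigma\geq\frac12$ there. This contradicts $|P|\leq\eps\leq\frac14$. Therefore $16N+C_\theta\sqrt\kappa\ln\kappa>\kappa/(2D)$, which gives $\kappa\leq C_\theta N$ for large $\kappa$.
\end{proof}

\begin{remark}
Part (d) holds for every fixed $\theta>0$, however small, while Theorem~\ref{thm:main} applies at $\theta=0$. The exponent of $\kappa$ in the complexity of learning rate decay thus jumps from $\frac12$ to $1$ as soon as the two directions cease to be orthogonal. The exponent $10$ in part (c) has not been optimized.
\end{remark}

\section{Summary}\label{sec:summary}
We have measured what a predetermined learning rate decay can achieve on the subquadratic model of~\cite{ma}. On even, convex, subquadratic functions of orthogonal coordinates, the decreasing Chebyshev schedule is exactly minimax optimal for the final distance beyond the horizon $(\frac12+o(1))\sqrt\kappa\ln\kappa$. A variant attains the optimal order $N^{-2}$ with no lower bound on the curvature. The acceleration by a power of $\kappa$ is lost if the schedule must increase, or if any one assumption of the model is removed. Our lower bounds do not cover adaptive or non-monotone schedules, and we have not determined the exact minimax value below the threshold horizon.

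\end{document}
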